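\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Nb}{\overline N}
\newcommand{\EE}{\mathbb E}

\title{On the Extent of Weak Plurality Illusions:\\ Four Opinions Can Mislead Everyone in Any Large Non-Complete Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is under weak-plurality illusion when the set of most frequent opinions among its neighbors differs from the set of most frequent opinions in the whole network. Venema-Los, Christoff and Grossi proved that, in any network, $k$ opinions can be distributed so that more than a fraction $1/k$ of the $n$ agents are under this illusion. We determine how far this guarantee can be raised. With two opinions it cannot be raised for any $n$. With three opinions, every network allows an illusion for all but $o(n)$ agents. With four or more opinions and $n$ sufficiently large, every network other than the complete graph allows an illusion for \emph{all} agents, and the complete graph falls short by at most one. Our colorings have tied global winners. This is necessary: if the global winner must be unique, the optimal guarantee is $\lceil n/2\rceil$ for all $k,n\ge3$.
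\end{abstract}

\noindent\textbf{Keywords:} plurality illusion, social networks, graph colorings, balancing sets.

\section{Introduction}

People who want to know which opinions are leading in their community usually have only their acquaintances to go by, and even a nearly complete sample can give the wrong answer. Take seven agents who all know each other, so that each overlooks only its own opinion. If two opinions are present, at most four agents can be wrong about which opinions lead. If three opinions are held by three, three and one agents, then six are wrong: they see a single leader where in fact there are two.

Additional opinions can therefore make a network much less reliable. In this paper we ask how many agents can be misled in this way, given the number of opinions, \emph{whatever the network}.

\paragraph{Related work}
Lerman, Yan and Wu \cite{lerman} introduced the majority illusion for two opinions. Later work treats the complexity of detecting it \cite{grandi,ss}, ways of eliminating it \cite{dippel,fior}, and its probability in large random networks \cite{random}. The closest work to ours is that of Venema-Los, Christoff and Grossi \cite{vcg}, who defined weak illusions and extended them to the plurality rule. Starting from a coloring that minimizes the number of monochromatic edges, an idea of Lov\'asz \cite{lovasz}, they show that any graph allows a weak illusion for more than $n/2$ agents with two colors \cite[Theorem 1]{vcg}, and for more than $n/k$ agents with $k$ colors \cite[Theorem 3]{vcg}. As they remark, the first bound also applies when more colors are available. To our knowledge, no guarantee above $\lfloor n/2\rfloor+1$ was known for any fixed $k$ and large $n$.

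Our main tool comes from a different area. Galvin's problem and its variants ask how many sets are needed so that every balanced two-coloring splits one of them evenly \cite{hegedus,akv}. We use the lower bound of Hrube\v s, Natarajan Ramamoorthy, Rao and Yehudayoff \cite{hnry}, which builds on the polynomial method of Heged\H us \cite{hegedus}. It handles about $n/2$ sets on $n$ points, whereas a graph has $n$ neighborhoods. Most of our work consists in placing the additional colors so that few enough neighborhoods remain to be handled.

\paragraph{Contribution and outline}
Section \ref{sec:limits} gives the upper bounds. They show that the two-color result of \cite{vcg} is tight for every $n$, and that more colors do not help when the global winner has to be unique. Section \ref{sec:four} shows that with four colors all agents of any sufficiently large non-complete graph can be under weak-plurality illusion (Theorem \ref{thm:four}). This gives the exact optimal guarantee for all $k\ge4$ and large $n$. Section \ref{sec:three} shows that three colors already suffice for all but $o(n)$ agents (Theorem \ref{thm:three}). Hence the asymptotically optimal fraction is $1/2$ for $k=2$ and $1$ for every $k\ge3$. Table \ref{tab:results} collects the results.

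\section{Preliminaries}

A network is a finite simple graph $G=\langle V,E\rangle$ with $n=|V|$ nodes, not necessarily connected. We write $N_v$ for the set of neighbors of $v$, and $\Nb_v=V\setminus N_v$. Note that $v\in\Nb_v$. A $k$-coloring is any map from $V$ to a set of $k$ colors. For $S\subseteq V$, let $P_S$ be the set of colors that occur most often in $S$. All $k$ colors tie in the empty set; our results also hold with the convention $P_\emptyset=\emptyset$.

\begin{definition}[weak-plurality illusion \cite{vcg}]
A node $v$ is under \emph{weak-plurality illusion} if $P_{N_v}\ne P_V$. For brevity we then call $v$ \emph{misled}.
\end{definition}

\begin{definition}[optimal guarantee]
Let $w_k(G)$ be the largest number of misled nodes in a $k$-coloring of $G$, and let $w_k(n)$ be the minimum of $w_k(G)$ over all graphs with $n$ nodes.
\end{definition}

Asymptotic notation refers to $n\to\infty$ with the other named constants fixed, and is uniform over graphs. The following published result is used in both main theorems.

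\begin{lemma}[\cite{hnry}]\label{lem:hnry}
For every $\varepsilon>0$ and all sufficiently large $a$ the following holds. Given at most $(1-\varepsilon)a$ nonempty proper subsets of a set $W$ of size $2a$, there is $X\subseteq W$ with $|X|=a$ such that $|S\cap X|\ne|S|/2$ for each given set $S$.
\end{lemma}

We also use some standard facts about a uniformly random subset $Y$ of prescribed size of a set $T$. The size of its intersection with a fixed set has variance at most its mean. As $|T|\to\infty$, boundedly many elements belong to $Y$ asymptotically independently. Finally, intersection sizes are spread out:

\begin{lemma}\label{lem:spread}
Let $|T|/4\le|Y|\le3|T|/4$. If $S\subseteq T$ and both $S$ and $T\setminus S$ have at least $r\ge1$ elements, then $|S\cap Y|$ takes each value with probability $O(r^{-1/2})$, with an absolute constant.
\end{lemma}
\begin{proof}
Select the elements of $T$ independently with probability $|Y|/|T|$. By Stirling's formula, prescribed counts in $S$ and $T\setminus S$ have probability $O((|S||T\setminus S|)^{-1/2})$, while the total $|Y|$ has probability $\Omega(|T|^{-1/2})$. Divide the first bound by the second.
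\end{proof}

\section{Networks That Limit Illusions}\label{sec:limits}

We begin with three upper bounds, all given by cliques. For odd $n$, the first is implicit in \cite[Proposition 6]{vcg}.

\begin{proposition}\label{prop:two}
For every $n\ge1$, $w_2(n)=\lfloor n/2\rfloor+1$.
\end{proposition}
\begin{proof}
The lower bound is \cite[Theorem 1]{vcg}. Let $m\in\{n-1,n\}$ be odd, and take a clique on $m$ nodes together with $n-m$ isolated nodes. Say color 1 leads in the clique. If it leads by at least three, no node of the clique is misled. If it leads by one, then $(m+1)/2$ nodes of the clique see $\{1,2\}$ and the other $(m-1)/2$ see $\{1\}$. One of these two sets is $P_V$. So at most $n-(m-1)/2=\lfloor n/2\rfloor+1$ nodes are misled.
\end{proof}

\begin{proposition}\label{prop:unique}
Let $k,n\ge3$. Every graph with $n$ nodes has a $k$-coloring with $|P_V|=1$ that misleads at least $\lceil n/2\rceil$ nodes. In the complete graph $K_n$, no coloring with $|P_V|=1$ misleads more.
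\end{proposition}
\begin{proof}
If $n$ is even, set one node aside and give it color 3. Color the remaining nodes, whose number is odd, with 1 and 2 so as to minimize the number of monochromatic edges. The larger class has at least $\lceil n/2\rceil\ge2$ nodes, and its color is the unique winner. By minimality, each of its nodes sees the other color at least as often as its own, and so is misled.

In $K_n$, suppose the unique winner is used $a$ times. Only these $a$ nodes can be misled, and only if another color is used $a-1$ times. In that case $2a-1\le n$.
\end{proof}

\begin{proposition}\label{prop:complete}
Let $k,n\ge3$. Then $w_k(K_n)=n$ if $n$ has a divisor in $\{2,\dots,k\}$, and $w_k(K_n)=n-1$ otherwise.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:unique}, misleading everyone requires $|P_V|\ge2$. In that case a node is misled exactly when its own color is in $P_V$. So everyone is misled exactly when the nonempty color classes have equal sizes and there are at least two of them. If $n$ has no divisor in $\{2,\dots,k\}$, then $n\ge5$ is odd, and classes of sizes $\frac{n-1}2,\frac{n-1}2,1$ mislead $n-1$ nodes.
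\end{proof}

\section{Illusions with Four or More Colors}\label{sec:four}

We aim for a global tie between colors 1, 2 and 3 that no node observes. Colors 3 and 4 are placed first, on sets $C$ and $D$. Lemma \ref{lem:hnry} then divides the remaining set $W$ between colors 1 and 2.

\begin{definition}[frame]
A \emph{frame} is a partition $V=W\cup C\cup D$ with $|W|=2|C|$ and $|D|<|C|$. A node $v$ is \emph{exposed} if $|N_v\cap W|=2|N_v\cap C|>0$. The frame is \emph{good} if at most $0.249n$ nodes are exposed and no set $\Nb_v$ is contained in $D$.
\end{definition}

Since $|W|=2|C|$, an exposed node $v$ satisfies
\begin{equation}\label{eq:exp}
|S\cap W|=2|S\cap C|\qquad\text{for both }S=N_v\text{ and }S=\Nb_v.
\end{equation}
If moreover $\Nb_v\not\subseteq D$, then both of these sets have at least two elements in $W$.

\begin{lemma}\label{lem:frame}
If $n$ is sufficiently large and $G$ has a good frame, then $w_k(G)=n$ for all $k\ge4$.
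\end{lemma}
\begin{proof}
Let $a=|C|>n/4$. There are at most $0.996a$ exposed nodes $v$, and for each of them $N_v\cap W$ is a nonempty proper subset of $W$. By Lemma \ref{lem:hnry} we can color half of $W$ with 1 and half with 2 so that none of these sets is split evenly. Color $C$ with 3 and $D$ with 4. Then $P_V=\{1,2,3\}$. A node $v$ with $P_{N_v}=\{1,2,3\}$ would see these three colors the same positive number of times. It would then be exposed, with $N_v\cap W$ split evenly.
\end{proof}

We mostly construct frames at random, as follows. Fix a set $H$ of $o(n)$ nodes. Choose $D\subseteq V\setminus H$ with $|D|<n/4$ and $|D|\equiv n\pmod3$. This $D$ is either a fixed set of at most two nodes, or a uniformly random subset of a fixed set $X$, of prescribed size at most $|X|/2$. Then choose $C$ uniformly among the sets of size $(n-|D|)/3$ with $H\subseteq C\subseteq V\setminus D$.

\begin{lemma}\label{lem:random}
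There is an absolute constant $K$ such that, for large $n$, these random frames have the following properties.
\begin{itemize}
\item[(a)] If $|N_v|>K$ and $|\Nb_v|>K$, then $v$ is exposed with probability at most $0.01$.
\item[(b)] Let $S\in\{N_v,\Nb_v\}$ have size at most $K$. Condition on a choice of $D$ with $\Nb_v\not\subseteq D$, and put $r=|S\setminus(H\cup D)|$. Then $v$ is exposed with probability at most $4/9+o(1)$, and it can be exposed only if $r\ge2$ and $r\equiv2|S\cap H|\pmod3$.
\end{itemize}
\end{lemma}
\begin{proof}
Given $D$, the set $Y=C\setminus H$ is a uniformly random subset of $T=V\setminus(H\cup D)$, of density $1/3+o(1)$. For $S\in\{N_v,\Nb_v\}$, equation \eqref{eq:exp} reads
\[
|S\cap T|=3|S\cap Y|+2|S\cap H|,
\]
so exposure prescribes the value of $|S\cap Y|$.

(a) If $v$ can be exposed at all, both choices of $S$ have $|S\setminus H|\ge2|S\cap H|$, and hence $|S\setminus H|\ge2K/3$. By Chebyshev's inequality, with probability $1-O(1/K)$ both have $|S\cap T|\ge K/6$. By Lemma \ref{lem:spread}, $v$ is therefore exposed with probability $O(K^{-1/2})$. Take $K$ large.

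(b) The congruence follows from the displayed equation, and $r\ge|S\cap W|\ge2$. The variable $|S\cap Y|$ is asymptotically binomial with parameters $r$ and $1/3$. The largest point probability of this distribution is $4/9$ for $r=2$, and adding an independent summand cannot increase it.
\end{proof}

The bound $4/9$ is too large for a good frame. We use $D$ to make the conditions on $r$ fail often enough.

\begin{theorem}\label{thm:four}
There is $n_0$ such that $w_k(G)=n$ for every $k\ge4$ and every non-complete graph $G$ with $n\ge n_0$ nodes.
\end{theorem}
\begin{proof}
Suppose first that exactly one edge $xy$ is missing from $G$. If $n$ is even, use colors 1 and 2 equally often, with $x$ and $y$ colored alike. If $n$ is odd, give $x$ color 3 and use colors 1 and 2 equally often on the rest. In both cases $P_V=\{1,2\}$, and no node sees 1 and 2 equally often.

From now on at least two edges are missing, and we find a good frame. Let $K$ be as in Lemma \ref{lem:random}, and let $L=\{v:|N_v|\le K\}$.

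\medskip\noindent\textbf{Case 1: $|L|\ge n/100$.}
Let $H$ consist of the nodes adjacent to at least half of $L$. Counting edges gives $|H|\le2K$. We take $|C|=\lfloor n/4\rfloor+1$, so that $|D|=n/4-O(1)$, and we keep $H\subseteq C$. Then $\Nb_v\not\subseteq D$ for $v\in H$, while $|\Nb_v|\ge|L|/2$ for $v\notin H$. Let $L_2=\{v\in L:|N_v\setminus H|=2\}$.
\begin{itemize}
\item Suppose $|L_2|\le0.95n$. Take a random frame with $X=V\setminus H$. The probability that $D$ contains some $\Nb_v$ is at most $n2^{-n/200}=o(1)$.

Let $v\in L$ and $j=|N_v\setminus H|$. The number $r$ in Lemma \ref{lem:random}(b) is asymptotically binomial with parameters $j$ and $3/4$. If $j\le1$, then $v$ is not exposed. If $j=2$, it is exposed with probability at most $\frac9{16}\cdot\frac49+o(1)=\frac14+o(1)$. For $j=3$, and hence for all $j\ge3$, this binomial variable lies in any given residue class modulo 3 with probability at most $\frac7{16}$. Then $v$ is exposed with probability at most $\frac7{36}+o(1)$.

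Lemma \ref{lem:random}(a) covers the nodes outside $L\cup H$. So the expected number of exposed nodes is at most
\[
\bigl(0.95\cdot\tfrac14+0.05\cdot\tfrac7{36}+o(1)\bigr)n<0.248n.
\]
By Markov's inequality, the frame is good with probability at least $1/249-o(1)$.

\item Suppose $|L_2|>0.95n$. Regard the pairs $N_v\setminus H$, for $v\in L_2$, as the edges of a multigraph on $V\setminus H$. As long as some node meets two uncovered edges, select it. Say this takes $s$ steps. The $m$ uncovered edges then form a matching, and we go on to select one end of each. Counting edges and nodes gives $2s+m\le n$ and $s+2m\le n$, so $s+m\le2n/3$.

Let $Z$ consist of the first $|C|+|D|-|H|=n/2-O(1)$ selected nodes, padded with other nodes outside $H$ if there are fewer. If $|Z|\le s$, only $O(1)$ edges avoid $Z$. Otherwise at most $2n/3-|Z|=n/6+O(1)$ do. Take any frame with $C\cup D=H\cup Z$ and $H\subseteq C$. An exposed node has two neighbors in $W$, so at most $n/6+0.05n+O(1)$ nodes are exposed. Also $|\Nb_v|\ge0.475n>|D|$ for $v\notin H$. The frame is good.
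\end{itemize}

\noindent\textbf{Case 2: $|L|<n/100$.}
Let $L'=\{v:|\Nb_v|\le K\}$. Let $H$ consist of the nodes that lie in $\Nb_v$ for more than $\sqrt n$ nodes $v\in L'$, so that $|H|\le K\sqrt n$. Let $R$ be the set of nodes $v\notin H$ with $|\Nb_v\setminus H|\ge2$. In both constructions below, $H\cap W=\emptyset$ and $D$ contains no $\Nb_v$. Nodes outside $H\cup R$ then have $|\Nb_v\cap W|\le1$ and are not exposed.
\begin{itemize}
\item Suppose $|R\cap L'|\ge n/5$. The complement of $G$, restricted to $R$, has no isolated nodes. Properly two-coloring a spanning tree of each of its components gives a partition $R=X\cup X'$ such that $\Nb_v$ meets both parts for every $v\in R$. Assume $|X|\le|X'|$. Since $X$ avoids $H$ and meets $\Nb_v$ for at least $n/5$ nodes $v\in L'$, we have $|X|\ge\sqrt n/5$.

Take a random frame with $D\subseteq X$ of size $0.49|X|+O(1)$, congruent to $n$ modulo 3. Then $|D|<n/4$. No $\Nb_v$ is contained in $X$, so none is contained in $D$. For $v\in R\cap L'$, the variable $|\Nb_v\cap D|$ is asymptotically binomial with at least one trial and success probability $0.49$. It lies in any given residue class modulo 3 with probability at most $0.51+o(1)$. So $v$ is exposed with probability at most $0.51\cdot\frac49+o(1)<0.23$. Together with Lemma \ref{lem:random}(a), this bounds the expected number of exposed nodes by $0.23n+|L|+|H|<0.249n$.

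\item Suppose $|R\cap L'|<n/5$. Take two missing edges, and from each take an end that does not lie on the other. Call these ends $x$ and $y$. No $\Nb_v$ is contained in $\{x,y\}$. Fix $D\subseteq\{x,y\}$ with $|D|\equiv n\pmod3$, and take a random frame with $H\setminus D$ in the role of $H$. By Lemma \ref{lem:random}(a), the expected number of exposed nodes is at most $n/5+|L|+|H|+0.01n<0.249n$.
\end{itemize}
In every case a good frame exists, and Lemma \ref{lem:frame} applies.
\end{proof}

Combining this with Proposition \ref{prop:complete} gives the exact guarantee.

\begin{corollary}\label{cor:exact}
Let $k\ge4$ and $n\ge n_0$. Then $w_k(n)=n$ if $n$ has a divisor in $\{2,\dots,k\}$. Otherwise $w_k(n)=n-1$, and $K_n$ is the only graph attaining this minimum.
\end{corollary}

\section{Illusions with Three Colors}\label{sec:three}

With three colors we aim for a global tie between two of them. We write a coloring as $x:V\to\{+1,-1,0\}$ and put $x(S)=\sum_{v\in S}x_v$. Call $S$ \emph{tied} if $P_S=\{+1,-1\}$. This means that $x(S)=0$ and that $S$ contains fewer than $|S|/3$ zeros. When $V$ is tied, a node is misled unless its neighborhood is tied.

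Randomness will take care of the nodes with many neighbors and many non-neighbors. The other nodes lead to two problems on graphs of bounded degree, one for $G$ and one for its complement. We treat these first.

\subsection{Closed Neighborhoods in Graphs of Bounded Degree}

The next proof applies the color-swapping argument of \cite{lovasz,vcg}, with swaps now increasing the number of monochromatic edges. We use the standard device of starting from a random coloring and stopping after boundedly many rounds, which keeps the colors nearly balanced.

\begin{lemma}\label{lem:closed}
Fix $\Delta$. Every graph of maximum degree at most $\Delta$ has a coloring $x:V\to\{+1,-1\}$ with $x(V)=o(n)$ in which only $o(n)$ nodes $v$ satisfy $x(N_v\cup\{v\})=0$.
\end{lemma}
\begin{proof}
Partition $V$ into $\Delta+1$ independent sets, and start from independent uniform signs. In one \emph{round} we visit these sets in order, and each node $v$ of the current set changes sign if $x(N_v\cup\{v\})=0$. Each change raises $\sum_{uv\in E}x_ux_v$ by 2, so there are at most $\Delta n/2$ changes in total. Among the first $t$ rounds, one therefore has at most $\Delta n/(2t)$ changes.

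Directly after the turn of $v$ we have $x(N_v\cup\{v\})\ne0$, and each later change affects the sums of at most $\Delta$ other nodes. So at most $\Delta^2n/(2t)$ sums vanish at the end of that round.

After each of the first $t$ rounds, $x_v$ is an odd function of the initial signs within distance $t(\Delta+1)$ of $v$. For fixed $t$, it follows that $x(V)$ has mean 0 and variance $O(n)$. With probability $1-o(1)$ we thus have $|x(V)|\le n^{2/3}$ after each of these rounds. Since $t$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Open Neighborhoods in Graphs of Bounded Degree}

Here we first choose the set $C$ of zeros. Call a node \emph{free} if it is outside $C$. Call a set $A$ \emph{risky} if $|A\setminus C|$ is even and greater than $2|A\cap C|$. Only risky sets can become tied. If $|C|\approx n/3$, then Lemma \ref{lem:hnry} can handle about $n/3$ of them.

For $\frac12\le q\le\frac23$, define
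\[
\rho_0=\tfrac34q^2,\qquad\rho_1=\tfrac23q,\qquad\rho_2=\tfrac59,\qquad\rho_3=\tfrac23,\qquad\rho_z=1\quad(z\ge4).
\]
Then $0\le\rho_{z+1}-\rho_z\le\frac13$ for all $z$. Also $\rho_1\ge\frac13$, and $\rho_0\ge q-\frac13$ because $(3q-2)^2\ge0$.

\begin{lemma}\label{lem:risk}
Let $|A|\ne2$. Suppose that $z$ elements of $A$ are always free, and that the others are free independently, each with probability at most $q$. Then $A$ is risky with probability at most $\rho_z$.
\end{lemma}

The proof is a calculation with binomial probabilities and is given in Appendix \ref{app:risk}. Taking $q=2/3$ and $z=0$ shows that a random $C$ of density $1/3$ would suffice if no node had degree 2. A pair, however, is risky with probability $4/9$. We compensate by using the fact that a node of degree 2 also \emph{lies in} only two neighborhoods.

\begin{lemma}\label{lem:C}
Fix $\Delta$. Every graph of maximum degree at most $\Delta$ has a set $C$ with $|C|\le n/3+o(n)$ for which at most $n/3+o(n)$ distinct sets $N_v$ are risky.
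\end{lemma}
\begin{proof}
Let $B$ be the set of nodes of degree other than 2. The components of $G-B$ are cycles and paths, and we call the paths \emph{threads}. For a thread $p_1,\dots,p_\ell$, let $p_0,p_{\ell+1}\in B$ be the nodes to which its ends are attached. Let $S_1$ and $S_2$ be the sets of nodes on threads with one and two nodes respectively. Let $S_3$ contain all other nodes of degree 2. For $u\in B$, let $j(u)=|N_u\cap S_1|$.

Let $n_1$ be the number of $u\in B$ with $j(u)=1$, and let $n_*$ be $|S_3|$ plus the number of $u\in B$ with $j(u)=0$. Choose $q\in[\frac12,\frac23]$ with
\begin{equation}\label{eq:q}
n_*\bigl(\tfrac23-q\bigr)=n_1\bigl(q-\tfrac12\bigr).
\end{equation}
Put $q_v=q$ for $v\in S_3$ and for $v\in B$ with $j(v)\le1$. For the other $v\in B$, put $q_v=\frac13,\frac16,0$ according as $j(v)=2$, $j(v)=3$ or $j(v)\ge4$. We construct a random set $C$ for which both quantities in the lemma have expectation at most $n/3$.

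\medskip\noindent\emph{Step 1: labels.}
Give the nodes of $B$ and the ends of the threads in $S_3$ independent uniform labels from $\{1,2,3\}$. There is one exception: if $\ell=3$ and $p_0\ne p_4$, the two ends receive a uniformly random pair of distinct labels.

Every remaining node of $S_3$ lies only in the neighborhoods of two nodes of degree 2. Call the other elements of these pairs its \emph{mates}. Divide the remaining nodes into three classes, none of which contains two mates. Label them class by class, each node choosing uniformly among the labels not yet used by its mates.

The resulting distribution is invariant under permutations of the labels. For $p\in S_3$, the two nodes of $N_p$ have distinct labels, unless $p$ is the middle of a thread with $\ell=3$ and $p_0=p_4$.

\medskip\noindent\emph{Step 2: a first choice of $C$.}
A node $v\in B\cup S_3$ with label 1 or 2 is made free with probability $3q_v/2$, independently. All other nodes of $B\cup S_3$ go into $C$. Thus $v$ is free with probability $q_v\le q$. The nodes of $S_1\cup S_2$ are free. We record three consequences.
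\begin{itemize}
\item For $u\in B$, the nodes of $N_u\setminus(S_1\cup S_2)$ are free independently. So Lemma \ref{lem:risk} applies to $N_u$ with $z=|N_u\cap(S_1\cup S_2)|$.
\item A pair with distinct labels is risky with probability at most $\frac13(3q/2)^2=\rho_0$. In a thread with $\ell=3$ and $p_0=p_4$ we have $N_{p_1}=N_{p_3}$, so its three nodes have at most $\rho_0+q^2\le3\rho_0$ distinct risky neighborhoods in expectation. Hence $S_3$ contributes at most $\rho_0|S_3|$.
\item For $p\in S_1$, the pair $N_p=\{u,v\}\subseteq B$ is risky with probability $q_uq_v\le\frac12q_u^2+\frac12q_v^2$.
\end{itemize}

\noindent\emph{Step 3: threads with two nodes.}
Let $u\in B$ have $i\ge1$ neighbors in $S_2$, and put $j=j(u)$. Each such neighbor $p$ lies in $N_u$ and in exactly one other neighborhood, a pair $\{p,v(p)\}$ with $v(p)\in B$. As $u$ varies, these pairs are exactly the neighborhoods of the nodes of $S_2$. We move some of the $i$ neighbors into $C$, at most $i/3$ in expectation, in such a way that
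\begin{equation}\label{eq:star}
\EE[\text{number of risky sets among $N_u$ and the $i$ pairs}]\le\rho_j+i/3.
\end{equation}
No other neighborhood is affected by these moves.

Let $\mathcal R$ be the event that $N_u$ is risky after Step 2, and let $Z$ be the number of the $i$ pairs that are risky. Then $\Pr(\mathcal R)\le\rho_{i+j}$ and $\EE Z\le iq$. We plan two kinds of moves. If $\mathcal R$ holds, a \emph{single move} puts one neighbor $p$ into $C$, taken from a risky pair if $Z\ge1$. The other risky pairs are grouped in twos, with at most one left over. A \emph{double move} puts the two nodes $p$ of one group into $C$.

A single move makes $|N_u\setminus C|$ odd. A double move preserves this parity and cannot make $N_u$ risky. So a single move with $Z\ge1$ removes two risky sets, and every other move removes at least one risky set per node moved.

Carry out a single move with $Z\ge1$ with probability $\alpha$, and each other move with probability $\beta$. Starting from $\alpha=\beta=0$, raise first $\alpha$ and then $\beta$, until the expected number of moved nodes is $i/3$ or $\alpha=\beta=1$. Let $\mu$ be the left side of \eqref{eq:star}. Since $\rho_j\ge q-\frac13$, the bound $\mu\le q+(i-1)/3$ would also suffice. There are three cases.
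\begin{itemize}
\item The expectation $i/3$ is reached with $\beta=0$. Then $\mu\le iq+\rho_{i+j}-2i/3\le\rho_{i+j}\le\rho_j+i/3$.

\item It is reached with $\alpha=1$. Then
\[
\mu\le\EE Z+\Pr(\mathcal R,\ Z=0)-i/3\le1+(i-1)q-i/3,
\]
where the second inequality holds because $Z=0$ requires the first pair not to be risky. For $i\ge2$ this is at most $q+(i-1)/3$. For $i=1$ and $j\ge1$ it equals $\frac23\le\rho_j+\frac13$. For $i=1$ and $j=0$, the event $Z=0$ says that $v=v(p)$ is in $C$. Lemma \ref{lem:risk} still applies to $N_u$ under this condition, so
\[
\mu\le q_v+(1-q_v)\rho_1-\tfrac13\le\tfrac13(1+q_v)\le q.
\]

\item We end with $\alpha=\beta=1$. Then at most one risky set remains, and none remains if $Z=0$. Distinct nodes $v(p)$ are free independently, so $\mu\le1-(1-q)^i\le q+(i-1)/4$.
\end{itemize}
This proves \eqref{eq:star}. For $i=0$ it holds by Lemma \ref{lem:risk}.

\medskip\noindent\emph{Step 4: counting.}
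Give each node a share of $1/3$, and let each node of $S_1$ pass half of its share to each neighbor. We compare the shares with the expected size of $C$ and, separately, with the expected number of risky sets. The shares of $S_2$ cover the moves of Step 3 in the first comparison, and the terms $i/3$ of \eqref{eq:star} in the second. A node $u\in B$ is charged $\rho_{j(u)}+j(u)q_u^2/2$ risky sets, which accounts for the neighborhoods of $S_1$. What remains is the following.
\[
\begin{array}{l|c|c|c}
\text{node}&\text{share}&\text{probability of being in }C&\text{risky sets charged}\\\hline
\text{in $S_3$, or }j=0&1/3&1-q&3q^2/4\\
j=1&1/2&1-q&2q/3+q^2/2\\
j=2&2/3&2/3&5/9+1/9\\
j=3&5/6&5/6&2/3+1/24\\
j\ge4&\ge1&1&1
\end{array}
\]
The last three rows stay within their shares. By \eqref{eq:q}, the first two rows together contribute exactly their shares to $\EE|C|$. For the risky sets, put $\lambda=\frac12+\frac34q$. Then
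\[
\tfrac34q^2-\tfrac13=-\lambda\bigl(\tfrac23-q\bigr),\qquad
\tfrac23q+\tfrac12q^2-\tfrac12=\lambda\bigl(q-\tfrac12\bigr)-\tfrac1{24}(2-3q)(3-2q).
\]
Since $(2-3q)(3-2q)\ge0$, equation \eqref{eq:q} shows that the first two rows together stay within their shares here too. So both expectations are at most $n/3$.

Finally, whether a node lies in $C$ depends only on independent random choices made within bounded distance of it. Hence $|C|$ has variance $O(n)$, and $|C|\le n/3+n^{2/3}$ with probability $1-o(1)$. Conditional on this event, the expected number of distinct risky neighborhoods is at most $n/3+o(n)$.
\end{proof}

\begin{corollary}\label{cor:open}
Fix $\Delta$. Every graph of maximum degree at most $\Delta$ has a coloring $x$ with $|x(V)|\le1$ and at most $n/3+o(n)$ zeros in which only $o(n)$ nodes have a tied neighborhood.
\end{corollary}
\begin{proof}
Give color 0 to the set $C$ of Lemma \ref{lem:C}. Let $W=V\setminus C$, with a dummy element added if its size is odd. Then $|W|/2\ge n/3-o(n)$. For each risky $N_v$, the set $N_v\setminus C$ is a nonempty proper subset of $W$. After discarding $o(n)$ risky sets, Lemma \ref{lem:hnry} gives balanced signs on $W$ under which no remaining risky set has sum zero. Each discarded set is the neighborhood of at most $\Delta$ nodes.
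\end{proof}

\subsection{Arbitrary Networks}

It remains to combine the two results and to make the global tie exact.

\begin{theorem}\label{thm:three}
Every graph with $n$ nodes has a 3-coloring that misleads all but $o(n)$ nodes. That is, $w_3(n)=n-o(n)$.
\end{theorem}
\begin{proof}
Fix a small $\varepsilon>0$ and let $s_v=\min(|N_v|,|\Nb_v|)$. Define $K_1=1$ and $K_{i+1}=\lceil K_i/\varepsilon^3\rceil$. For some $i\le\lceil1/\varepsilon\rceil$, at most $\varepsilon n$ nodes satisfy $K_i<s_v\le K_{i+1}$. Put $K=K_i$, $K'=K_{i+1}$, $\delta=\varepsilon/K$ and $\eta=\delta/100$. These constants have finitely many possible values, so we may take $n$ large in terms of all of them.

Let $L=\{v:|N_v|\le K\}$ and $L'=\{v:|\Nb_v|\le K\}$. Call $v\in L$ \emph{settled} if $N_v$ is not tied, and call $v\in L'$ \emph{settled} if $x(\Nb_v)\ne0$. We first find a coloring $x$ with $|x(V)|\le\eta n$ and at most $(1/3+\eta)n$ zeros that settles all but $\eta n$ nodes of $L\cup L'$.

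Counting adjacent and non-adjacent pairs gives $|L||L'|\le K|L|+K|L'|$. So one of the two sets has at most $2K$ nodes and can be ignored. If $L'$ is ignored, let $F$ be the graph on $V$ formed by the edges of $G$ that meet $L$. Otherwise let $F$ be formed by the edges of the complement of $G$ that meet $L'$. In both cases $F$ has at most $Kn$ edges.

Give color 0 to the at most $\eta n/2$ nodes whose degree in $F$ exceeds $4K/\eta$, and delete them from $F$. Color the rest by Corollary \ref{cor:open} in the first case and by Lemma \ref{lem:closed} in the second. Adding zeros to a set does not change its sum and cannot make it tied. So $x$ has the required properties.

Now choose a uniformly random set $T$ of $\lfloor\delta n\rfloor$ nodes. With probability $1-o(1)$, we have $|x(V\setminus T)|\le2\eta n$, and the number of zeros outside $T$ is at most
\[
(1-\delta)(1/3+\eta)n+o(n)<n/3-1.
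\]
On this event we recolor $T$. If $|T|+x(V\setminus T)$ is odd, one node of $T$ receives 0. The other nodes of $T$ receive uniformly random signs, subject to the total over $V$ being zero. Between a quarter and three quarters of these signs are positive. In the new coloring $x'$, the set $V$ is tied.
\begin{itemize}
\item A settled node $v\in L$ is misled if $T$ avoids $N_v$. A settled node $v\in L'$ is misled if $T$ avoids $\Nb_v$, because $x'(N_v)=-x'(\Nb_v)$. In either case $T$ meets the set in question with probability at most $K\delta=\varepsilon$.
\item Let $s_v>K'$. Since $\delta K'\ge\varepsilon^{-2}$, Chebyshev's inequality shows that, with probability $1-O(\varepsilon^2)$, both $N_v$ and $\Nb_v$ contain at least $\varepsilon^{-2}/4$ nodes of $T$. Lemma \ref{lem:spread} then shows that $x'(N_v)=0$ with probability $O(\varepsilon)$.
\end{itemize}
At most $(\varepsilon+\eta)n$ nodes fall under neither case. So some outcome misleads all but $O(\varepsilon n)$ nodes, with an absolute implied constant. As $\varepsilon$ was arbitrary, the theorem follows.
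\end{proof}

\section{Conclusion and Outlook}

\begin{table}[ht]
\centering
\caption{The largest number of agents that can be put under weak-plurality illusion in every network with $n$ nodes.}\label{tab:results}
\medskip
\begin{tabular}{|l|l|l|}\hline
\textbf{Setting}&\textbf{Optimal guarantee}&\textbf{Reference}\\\hline
$k=2$&$\lfloor n/2\rfloor+1$&\cite{vcg}, Prop.~\ref{prop:two}\\\hline
$k=3$&$n-o(n)$&Thm.~\ref{thm:three}\\\hline
$k\ge4$, $n$ large with a divisor in $\{2,\dots,k\}$&$n$&Cor.~\ref{cor:exact}\\\hline
$k\ge4$, all other large $n$&$n-1$&Cor.~\ref{cor:exact}\\\hline
$k,n\ge3$, unique global winner required&$\lceil n/2\rceil$&Prop.~\ref{prop:unique}\\\hline
\end{tabular}
\end{table}

\paragraph{Conclusions}
The fraction of agents that can be misled in every network does not decay like $1/k$. It jumps from one half to one, asymptotically, as soon as a third opinion is available. With four opinions, no large network other than the complete graph ensures that even one agent sees the correct set of winners. The jump depends on ties, by Proposition \ref{prop:unique}. It also depends on the illusion being weak: if the local and global winner sets are required to be disjoint, complete graphs allow no illusion at all \cite[Proposition 13]{vcg}.

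\paragraph{Future work}
For three colors our result is only asymptotic, and we do not know whether $w_3(n)\ge n-1$ for all large $n$. We have not estimated the threshold $n_0$ in Theorem \ref{thm:four}, and small graphs may provide further exceptions. Finally, we use Lemma \ref{lem:hnry} only as an existence statement. It would be interesting to find the colorings of Theorems \ref{thm:four} and \ref{thm:three} in polynomial time.

\appendix
\section{Proof of Lemma \ref{lem:risk}}\label{app:risk}

An element that is free with probability at most $\theta$ can be generated in two stages: it is either forced into $C$, or left to be free with probability exactly $\theta$. We condition on the first stage. Let $d$ be the number of elements still random, and let $X$ count those among them that end up in $C$.

If $z+d=2$, some element was forced into $C$, because $|A|\ne2$. As at most two elements are free, $A$ is not risky. So assume $z+d\ne2$. There is nothing to prove for $z\ge4$.

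\medskip\noindent\textbf{The cases $z=2,3$.}
Take $\theta=2/3$. The number of free elements is even with probability at most $(1+3^{-d})/2$. This suffices for $z=2$, $d\ge2$ and for $z=3$, $d\ge1$. In the remaining cases $z+d=3$, and $A$ is never risky.

\medskip\noindent\textbf{The cases $z=0,1$.}
Take $\theta=q$. If $A$ is risky, then
\begin{equation}\label{eq:event}
X\equiv z+d\pmod2\qquad\text{and}\qquad3X\le z+d-2.
\end{equation}
Let $t_d(h)=\binom dh2^{d-h}/3^d$. For each value $h$ allowed by \eqref{eq:event},
\[
\frac{\Pr(X=h)}{t_d(h)}=\Bigl(\tfrac{27}4q^2(1-q)\Bigr)^h\Bigl(\tfrac32q\Bigr)^{d-3h}\le\Bigl(\tfrac32q\Bigr)^{2-z}.
\]
If no value is allowed we are done. Otherwise let $m$ be the largest allowed value, and put
\[
F_d(m)=t_d(m)+t_d(m-2)+t_d(m-4)+\cdots.
\]
It suffices to show that $F_d(m)\le1/3$ for $z=0$ and $F_d(m)\le4/9$ for $z=1$.

If $m=0$, then $z+d\ge4$, so $F_d(0)\le8/27$. Let $m\ge1$. We have $t_{d+1}(h)\le t_d(h)$ whenever $3h\le d+1$, so it is enough to treat the smallest possible value $d=3m+2-z$. We use the identity $t_d(h)/t_d(h-1)=(d-h+1)/(2h)$, which shows in particular that $t_d$ is increasing on $\{0,\dots,m\}$. Write $t=t_d$, $F=F_d(m)$ and $F'=F_d(m-1)$.
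\begin{itemize}
\item Let $d=3m+2$. For $m=1$ we have $F=80/243<1/3$. Let $m\ge2$ and $M=2m+2$. We have $t(m+1)=t(m)$, and for $1\le i\le m$,
\[
\frac{t(m+1+i)}{t(m+i)}=\frac{M-i}{M+2i}\ge\frac{M-2i}{M+i}=\frac{t(m-i)}{t(m-i+1)}.
\]
Hence $t(m+1+i)\ge t(m-i)$ for $0\le i\le m$, which gives $F+F'\le1/2$. Moreover,
\[
\frac{t(m)+t(m-2)}{t(m-1)}=\frac{2m+3}{2m}+\frac{m-1}{m+2}\le2.
\]
Together with $t(m-4)\le t(m-3)$, $t(m-6)\le t(m-5)$ and so on, this gives $F\le2F'$. Thus $F\le1/3$.

\item Let $d=3m+1$. Here $t(m)\le2t(m-1)\le2F'$ and $F-t(m)\le F'$, so $F\le3F'$. By the previous case,
\[
\tfrac13\ge F_{d+1}(m)=\tfrac23F+\tfrac13F'\ge\tfrac79F.
\]
Thus $F\le3/7<4/9$.\qed
\end{itemize}

\end{document}
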